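# Overlapping Provably Accelerates Decentralized Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communication with computation shortens each round of a decentralized method, but it also makes messages stale. Rates stated up to constants cannot tell which effect wins, because overlapping saves at most a factor of two. We prove that it wins for smooth non-convex problems with exact gradients and similar local Hessians. Let $A$ be the optimal time of one machine holding all the data, *including its unknown leading constant*, and let $B$ be the order of the necessary communication time. When latency and the number of rounds are large, every blocking linear-span algorithm needs time $A+\Omega(B)$, even if it chooses adaptively when to communicate. An overlapping bias-corrected method with the same query parallelism finishes in time $\sqrt{A^2+O(B^2)}$. On every connected graph, overlapping thus hides a fraction of the unavoidable blocking overhead that tends to one as $B/A\to0$.

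## 1 Introduction

Decentralized training lets $n\ge2$ agents fit one model while exchanging messages only with their neighbors. The agents solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where $f_i$ is accessible only to agent $i$. A gradient takes one unit of time and a message takes $c$ units, so waiting for messages can occupy much of a run.

Zhou and Pu [1] address this with OLDSGD, which takes $\tau$ local steps while messages are in flight. A round then lasts $\max\{\tau,c\}$ rather than $\tau+c$. Their work leaves two questions.

The first is whether the saving survives to the end of the run. Their analysis looks back over $2\tau$ steps instead of $\tau$, so staleness might consume the gain. A better blocking method might also be just as fast. The second is whether overlapping can be combined with bias correction. They find that overlapping versions of gradient tracking and exact diffusion slow down or diverge, and they pose stable variants as an open problem.

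We answer both questions positively when the local Hessians are similar, the standard setting in which local steps provably save communication. The first question is about leading constants. Alternating $c$ computation steps with one communication step emulates any overlapping algorithm in twice the time. Yet, to our knowledge, the optimal constant for non-convex optimization is unknown even on one machine. Our proofs carry this unknown constant through both the upper and the lower bound.

### 1.1 Related work

#### 1.1.1 Overlapping methods

Overlap-Local-SGD [2], OLDSGD [1], LOSCAR-SGD [3] and LACCO [4] combine local computation with delayed averaging. For stochastic convex problems, Kluger, Attia and Koren [5] give a nonblocking method that is optimal up to logarithmic factors. We know of no earlier proof that an overlapping method beats the *best* blocking method on non-convex problems.

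#### 1.1.2 Local methods and complexity bounds

Local DSGD [6], KGT [7], LUGT [8] and LED [9] alternate computation with communication. Optimal orders of decentralized non-convex complexity are studied in [10, 11]. Under Hessian dissimilarity $\delta$, corrected local steps reduce the number of aggregation rounds to order $\delta\Delta/\varepsilon^2$ [13, 14]. These results hold up to constants or logarithms, so they do not separate the two models.

We borrow several ingredients:

- The linear gradient correction is that of DANE [12], and letting one agent take the local steps follows [13, 14].
- Our chain function is a variant of that of Carmon et al. [15], split across the network as in [16, 17].
- Lemma A.2 is due to Drori and Shamir [18].
- The analysis of our feedback variable is a dynamic regret argument in the style of Zinkevich [19].

### 1.2 Main contributions

- **Stable overlapping bias correction.** We give a method that overlaps every exchange after the first and needs no bound on $\|\nabla f_i-\nabla f\|$ (Theorem 3.5).
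- **Second-order cost of staleness.** An optimal single-machine algorithm, used as a black box, yields an overlapping method with time $\sqrt{A^2+O(B^2)}$ (Theorem 3.6).
- **First-order cost of blocking.** Every blocking algorithm in our model needs time $A+\Omega(B)$, including event-triggered ones (Theorem 3.7).

## 2 Algorithm design

In Overlapping Local Tracking (OLT), agent 1 optimizes continuously while the network refreshes a correction in the background. Write $\varphi=f-f_1$.

An *exchange* at $x$ sends $x$ down a breadth-first tree rooted at agent 1, evaluates each $\nabla f_i(x)$, and sums the results up the tree. On a graph of diameter $D$, it delivers $\nabla\varphi(x)$ within $2cD+1$ time units. Every message is a single vector.

A local solver $\mathrm{Local}(s,x)$ spends $\ell$ steps on a function $s$, starting from $x$. It returns a queried point $y$ and a new starting point.

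---

**Algorithm 1** Overlapping Local Tracking (OLT)

**Require:** rounds $R$; calls per round $M$, with $\tau=M\ell\ge2cD+1$; parameters $\lambda,\gamma\ge0$.

1. **Initialize:** set $x_0=p_0=0$ and complete an exchange at $x_0$.
2. **For** $t=0,\dots,RM-1$:
   - If $t \bmod M=0$, start an exchange at $x_t$ without waiting for it.
   - Set $b_t=\nabla\varphi(x_{t'})$, where $t'=\max\{0,(\lfloor t/M\rfloor-1)M\}$.
   - Compute $(y_t,x_{t+1})=\mathrm{Local}(s_t,x_t)$, where $s_t=f_1+\langle b_t+p_t,\cdot\rangle$.
   - Set $u_t=(x_{t+1}-x_t)/\ell$ and $\omega_t=u_t+2\lambda(\nabla f_1(y_t)+b_t)$.
   - Update $p_{t+1}=p_t+\gamma\omega_t$.
3. **Return** the points $y_t$.

---

The correction $b_t$ has arrived by the time it is used, so the run lasts at most $(R+1)\tau$.

The new ingredient is the feedback $p_t$. A stale correction has error $e_t=b_t-\nabla\varphi(x_t)$. For a general solver, this costs a term linear in $e_t$, of the same order as the waiting time saved. The feedback removes that term. To see how, put

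$$v_t=p_t+e_t,\qquad g_t=\nabla f_1(y_t)+\nabla\varphi(x_t).$$

Then $\nabla s_t(y_t)=g_t+v_t$ and $\omega_t=u_t+2\lambda(g_t+e_t)$. Expanding gives

$$\lambda\|\nabla s_t(y_t)\|^2+\langle v_t,u_t\rangle=\lambda\big(\|g_t\|^2+\|p_t\|^2-\|e_t\|^2\big)+\langle v_t,\omega_t\rangle. \tag{2}$$

The error $e_t$ changes slowly compared with one call of the solver. The update of $p_t$ therefore makes the last term nearly telescope, leaving only the quadratic loss $\lambda\|e_t\|^2$.

## 3 Convergence Analysis

### 3.1 Assumptions

A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 3.1.** The graph is undirected and connected, with diameter $D$.

**Assumption 3.2.** Each $f_i$ is $L$-smooth. A query by agent $i$ at $x$ returns $f_i(x)$ and $\nabla f_i(x)$.

**Assumption 3.3.** Each $f_i-f$ is $\delta$-smooth, where $0<\delta\le L$.

**Assumption 3.4.** $f(0)-\inf f\le\Delta$.

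**Algorithms.** We consider deterministic linear-span algorithms, in arbitrary dimension. Each query lies in the span of the gradients that the agent has computed or received, so the first query is $0$. A computation step takes one time slot, and a message to a neighbor takes $c\in\mathbb N$ slots.

- A *blocking* algorithm is a sequence of computation steps and communication steps. In a communication step, all agents send everything they know to their neighbors, and nobody queries. The choice of the next step may depend on all information in the network.
- An *overlapping* algorithm may also query while messages are in flight.

**Width.** Parallel queries might change the optimal single-machine constant, so we compare algorithms of equal parallelism. An algorithm has *width* $k$ if:

1. each agent queries at most $k$ points per slot; and
2. whenever $f_i(x,w)=s(x)+h_i(w)$ for a splitting of the coordinates, the network queries at most $k$ new values of $x$ per slot.

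All results hold for every $k\in\{1,2,\dots,\infty\}$. Width $1$ includes the methods of [1, 6–9] with exact gradients, since their agents all follow the same $x$-trajectory on such functions. Width $\infty$ allows any finite batch of queries and imposes no further restriction.

**Complexities.** Let $T_{\rm block}$ and $T_{\rm over}$ be the least times within which a width-$k$ algorithm of each type always queries a point with $\|\nabla f\|\le\varepsilon$.

By scaling, the corresponding time for one machine with direct access to $f$ is a function $N_k(L\Delta/\varepsilon^2)$. Define

$$a=\liminf_{Z\to\infty}\frac{N_k(Z)}Z .$$

The appendix shows that this is a limit and that $1/C\le a\le2$. Throughout, $C$ denotes a positive universal constant that may change between occurrences.

**Table 1: Key notation.**

| Notation | Description |
|---|---|
| $A=aL\Delta/\varepsilon^2$ | Asymptotically exact single-machine time |
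| $B=cD\,\delta\Delta/\varepsilon^2$ | Scale of the communication time |
| $\rho=cD\,\delta/L=aB/A$ | Relative cost of communication |
| $r$ | Largest distance between two sets of at least $n/4$ agents each |
| $\nu=r/D$ | Equals $1$ on complete graphs; at least $1/2$ on rings; at least $1/D$ always |

### 3.2 Convergence of OLT

We begin with plain gradient steps, for which everything is explicit.

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold. Take $\ell=1$, $\gamma=0$ and $\mathrm{Local}(s,x)=(x,\,x-\alpha\nabla s(x))$, with $\alpha=1/(L+2\delta\tau)$. For every $\tau\ge2cD+1$ and $R\ge1$,*

$$\frac1{R\tau}\sum_{t=0}^{R\tau-1}\|\nabla f(x_t)\|^2\le\frac{2(L+2\delta\tau)\Delta}{R\tau}.$$

To beat every blocking method, the local solver must attain the constant $a$. An optimal solver might move very far, which would invalidate the stale correction. We show that it can be made to pay for its movement with extra descent. For $L=1$ and small $\kappa>0$, we construct a solver whose output $(y,z)$ satisfies

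$$s(x)-s(z)\ \ge\ \frac{1-C\kappa}{a}\,\ell\,\|\nabla s(y)\|^2+\frac\kappa\ell\|z-x\|^2. \tag{3}$$

With $\kappa$ of order $\rho^2$, the last term of (3) absorbs the quadratic loss in (2).

**Theorem 3.6.** *Let Assumptions 3.1–3.4 hold. For every $\rho>0$ and $k$, there is $\Gamma$ such that, whenever $\min\{cD,\ \delta\Delta/\varepsilon^2\}\ge\Gamma$, OLT with a suitable local solver achieves*

$$T_{\rm over}\le\sqrt{A^2+CB^2}.$$

### 3.3 Comparison with blocking methods

**Theorem 3.7.** *Let Assumptions 3.1–3.4 hold. For every $\rho>0$, $\nu$ and $k$, there is $\Gamma$ such that, whenever $\min\{cD,\ \delta\Delta/\varepsilon^2\}\ge\Gamma$,*

$$T_{\rm block}\ge A+\frac{\nu B}{C}.$$

Substituting $B=\rho A/a$ in the two theorems gives the separation.

**Corollary 3.8.** *Under the conditions of Theorems 3.6 and 3.7,*

$$\frac{T_{\rm over}}A\le1+C\rho^2,\qquad \frac{T_{\rm block}}A\ge1+\frac{\nu\rho}C,\qquad \frac{T_{\rm over}-A}{T_{\rm block}-A}\le\frac{C\rho}\nu .$$

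*On every connected graph, OLT is therefore strictly faster in the worst case than every blocking algorithm once $\rho$ is small. On rings and complete graphs, a suitable constant $\rho$ gives a speedup bounded away from $1$, independently of $n$.*

**Remark 3.9.** The condition involving $\Gamma$ says that a round contains many local steps and that the run contains many rounds. Holding $\rho$ fixed keeps computation and communication in constant proportion, which is the regime where overlapping can matter.

**Remark 3.10.** The solver in Theorem 3.6 is an explicit transformation of an optimal single-machine algorithm, but we do not identify that algorithm. Consequently $\Gamma$ is not explicit. We do not claim that the speedup reaches two or that the overhead $\rho^2$ is necessary. Gradient noise and randomized algorithms are not covered.

## 4 Conclusion

For non-convex problems with similar Hessians, waiting for messages costs a first-order overhead, while stale messages need cost only a second-order one. Overlapping therefore improves the optimal time to reach a stationary point, and it is compatible with bias correction. The main remaining question is whether the same separation holds for noisy gradients in the regime of linear speedup.

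## References

[1] Y. Zhou and S. Pu. Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493, 2026.

[2] J. Wang, H. Liang and G. Joshi. Overlap Local-SGD: An algorithmic approach to hide communication delays in distributed SGD. ICASSP, 2020.

[3] Y. Maziane, A. Mahran, A. Maranjyan and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

[4] D. Kopyshevskiy, B. Thérien, N. Pinto and E. Oyallon. LACCO: Local accumulation with computation–communication overlap. arXiv:2611.17991, 2026.

[5] N. Kluger, A. Attia and T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

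[7] Y. Liu, T. Lin, A. Koloskova and S. Stich. Decentralized gradient tracking with local steps. Optimization Methods and Software, 2024.

[8] E. Nguyen, S. Alghunaim, K. Yuan and C. Uribe. On the performance of gradient tracking with local updates. CDC, 2023.

[9] S. Alghunaim. Local exact-diffusion for decentralized optimization and learning. IEEE Transactions on Automatic Control, 2024.

[10] Y. Lu and C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[11] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS, 2024.

[12] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[13] T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.

[14] K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

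[15] Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[16] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[18] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A: Theoretical Convergence of OLT

### A.1 Notation and two tools

Fix $C^\infty$ nondecreasing functions $q,\beta:\mathbb R\to\mathbb R$ such that:

- $q=0$ on $(-\infty,0]$ and $q=1$ on $[1,\infty)$;
- $0\le\beta\le4$, $\beta'=1$ on $[-1,1]$, and $\beta'=0$ outside $[-2,2]$.

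For $w\in\mathbb R^m$, with the convention $w_0=C_0$, define

$$\chi_j(w)=C_0\Big[9-2q\Big(\frac{w_{j-1}}{C_0}\Big)\beta\Big(\frac{w_j}{C_0}\Big)\Big],\qquad h(w)=\frac{\|w\|^2}{2C_0}+\sum_{j=1}^m\chi_j(w).$$

If all $|\pi_j|\le4$, the Hessian of $\sum_j\pi_j\chi_j$ is tridiagonal with entries $O(1/C_0)$. Fix a universal $C_0\ge1$ that makes every such sum $1$-smooth, with or without the quadratic term.

**Lemma A.1 (chain).**

*(a) We have $h\ge m$ and $h(0)\le Cm$. If $w$ is supported on the first $j$ coordinates, then $h(w)\ge h(0)-C(j+1)$.*

*(b) If $w_j=0$, the only term of $h$ that can have a nonzero $j$-th partial derivative is $\chi_j$, and this requires $w_{j-1}\ne0$.*

*(c) If $w_m=0$, then $\|\nabla h(w)\|\ge1$.*

*Proof.* We have $C_0\le\chi_i\le9C_0$, with $\chi_i=9C_0$ whenever $w_{i-1}=0$. This gives (a).

With $\xi=w/C_0$,

$$\partial_jh=\xi_j-2q(\xi_{j-1})\beta'(\xi_j)-2q'(\xi_j)\beta(\xi_{j+1}),$$

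where the last term is absent for $j=m$. Since $q(0)=q'(0)=0$, this gives (b).

For (c), take the first $j\ge1$ with $\xi_j<1$. Then $q(\xi_{j-1})=1$, so $\partial_jh\le\xi_j-2\beta'(\xi_j)\le-1$. ∎

By (b), a linear-span algorithm discovers at most one coordinate of $h$ per step, whatever its width. Hence $N_k(Z)\ge Z/C-1$. Gradient descent gives $N_k(Z)\le2Z+1$. Therefore $1/C\le a\le2$.

**Lemma A.2 (truncation, [18]).** *Let $F$ be $L'$-smooth and let $X_1,\dots,X_N$ be points. There is an $L'$-smooth function $W$ with the same values and gradients as $F$ at these points, such that*

$$\inf W\ge\min_i\Big\{F(X_i)-\frac{\|\nabla F(X_i)\|^2}{2L'}\Big\}.$$

*Proof.* Scale to $L'=1$. Put $G_i=\nabla F(X_i)$, $Y_i=X_i-G_i$ and $\sigma_i=F(X_i)-\frac12\|G_i\|^2$. Define

$$\Phi(Y)=\max\Big\{\min_i\sigma_i,\ \max_i\big[\sigma_i+\langle G_i,Y-Y_i\rangle-\tfrac14\|Y-Y_i\|^2\big]\Big\}.$$

Since $F+\frac12\|\cdot\|^2$ is convex and $2$-smooth,

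$$F(X_j)\ge F(X_i)+\langle G_i,X_j-X_i\rangle-\tfrac12\|X_j-X_i\|^2+\tfrac14\|G_j-G_i+X_j-X_i\|^2.$$

After expansion, this says that the $i$-th bracket at $Y_j$ is at most $\sigma_j$. So $\Phi(Y_j)=\sigma_j$, and the $\frac12$-strongly convex function $\Phi+\frac12\|\cdot\|^2$ has subgradient $X_j$ at $Y_j$. Its conjugate is convex and $2$-smooth. Thus

$$W(X)=\min_Y\big\{\Phi(Y)+\tfrac12\|X-Y\|^2\big\}=\tfrac12\|X\|^2-\big(\Phi+\tfrac12\|\cdot\|^2\big)^*(X)$$

is $1$-smooth and at least $\min_i\sigma_i$. At $X_j$ the minimizer is $Y_j$, which gives $W(X_j)=F(X_j)$ and $\nabla W(X_j)=G_j$. ∎

### A.2 Construction of the local solver

We run an optimal algorithm on a larger, simulated problem. This problem contains a copy of $h$ whose amplitude grows with the distance traveled. Below, $\kappa_0\le1/4$ is a sufficiently small universal constant.

**Lemma A.3 (fixed threshold).** *For $0<\kappa\le\kappa_0$ there is $m=m(\kappa,k)$ with the following property. For each $\theta>0$, an $m$-step procedure of width $k$, started at $x$ on any $1$-smooth $s$, returns one of the following:*

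*(a) a queried point $y$ with $\|\nabla s(y)\|\le\theta$ and $\|y-x\|\le m\theta/\sqrt\kappa$;*

*(b) a point $z$ with $s(x)-s(z)\ge\frac{1-C\kappa}a\,m\theta^2+\frac\kappa m\|z-x\|^2$.*

*Its queries and output lie in $x$ plus the span of the observed gradients.*

*Proof.* Translate the starting point to $0$. By the definition of $a$, we can choose $Z$ so that $m=N_k(Z)$ satisfies

$$1/\kappa\le m\le a(1+\kappa)Z.$$

Using the chain of length $m$, define

$$\psi(x)=\Big(\frac{\kappa\|x\|^2}{m^2}+\kappa\theta^2\Big)^{1/2},\qquad H(\psi,w)=\psi^2h(w/\psi),\qquad F(x,w)=s(x)+H(\psi(x),w).$$

A query to $F$ costs one query to $s$.

*Smoothness.* The quadratic part of $H$ does not depend on $\psi$. Each remaining term $\psi^2\chi_j(w/\psi)$ involves at most two coordinates of $w$. Because $q'$ and $\beta'$ have compact support, its $\psi$-derivative is at most $C\psi$ in absolute value, and all its second derivatives are bounded by $C$. Therefore

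$$|\partial_\psi H|\le Cm\psi,\quad |\partial_\psi^2H|\le Cm,\quad \|\nabla_w\partial_\psi H\|\le C\sqrt m,\quad \|\nabla_w^2H\|\le1.$$

Also $\|\nabla\psi\|\le\sqrt\kappa/m$ and $\|\nabla^2\psi\|\le\kappa/(m^2\psi)$. In the Hessian of $H(\psi(x),w)$, the $xx$-block thus has norm at most $C\kappa/m$. The mixed block has norm at most $C\sqrt{\kappa/m}\le C\kappa$. Hence $F$ is $L'$-smooth with $L'=1+C_1\kappa$, for a large universal $C_1$.

*The run.* Take an $m$-step algorithm attaining $N_k(Z)$. Rescale it to smoothness $L'$ and accuracy $\theta/\sqrt{L'}$, so that it handles an initial gap of $Z\theta^2/L'^2$. Run it on $F$. Some query $X$ must satisfy

$$\|\nabla F(X)\|\le\frac\theta{\sqrt{L'}}\qquad\text{or}\qquad F(X)-\frac{\|\nabla F(X)\|^2}{2L'}\le F(0)-\frac{Z\theta^2}{L'^2}. \tag{4}$$

Otherwise, since the first query is $0$, Lemma A.2 would give an admissible function on which the algorithm fails.

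We have $\nabla_wF=\psi\nabla h(w/\psi)$. By Lemma A.1(b), every query has $w_m=0$. By Lemma A.1(c), every query then has $\|\nabla_wF\|\ge\psi$. Moreover, $\|\nabla_xF-\nabla s\|\le C\sqrt\kappa\,\psi$. For $C_1$ large enough, Cauchy–Schwarz gives

$$\|\nabla s\|\le\|\nabla_xF\|+C\sqrt\kappa\,\|\nabla_wF\|\le\sqrt{L'}\,\|\nabla F\|$$

at every query.

In the first case of (4), let $y$ be the $x$-part of $X$. Then $\|\nabla s(y)\|\le\theta$ and $\sqrt\kappa\|y\|/m\le\psi(y)\le\theta$. This is (a).

In the second case, put $(z,w)=X-\nabla F(X)/L'$, so that $F(z,w)\le F(0)-Z\theta^2/L'^2$. Lemma A.1(a) gives $H(\psi(z),w)\ge\kappa\|z\|^2/m$ and $H(\psi(0),0)\le Cm\kappa\theta^2$. Hence

$$s(0)-s(z)\ge\frac{m\theta^2}{a(1+\kappa)L'^2}-Cm\kappa\theta^2+\frac\kappa m\|z\|^2.$$

Since $a\le2$, this is (b). The span property holds because $\nabla\psi(x)$ is a multiple of $x$. ∎

Next we remove the threshold, which gives (3).

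**Lemma A.4 (descent lemma).** *For $0<\kappa\le\kappa_0$, there are $\ell$ and $\Lambda$, depending only on $\kappa$ and $k$, and an $\ell$-step linear-span solver of width $k$ with the following property. For every $1$-smooth $s$, its output $(y,z)=\mathrm{Local}(s,x)$ satisfies*

$$\lambda\ell\|\nabla s(y)\|^2+\frac\kappa\ell\|z-x\|^2\le s(x)-s(z),\qquad \|y-x\|^2\le\Lambda\,(s(x)-s(z)),$$

*where $\lambda=(1-C_2\kappa)/a\ge1/4$ and $C_2$ is universal.*

*Proof.* Use $J+1$ blocks of $m$ steps, so that $\ell=(J+1)m$, with $J\ge1/\kappa$ chosen below.

In the first block, query $x$. Put $G_0=\|\nabla s(x)\|$, $y=x$ and $z=x-\nabla s(x)$. This decreases $s$ by at least $G_0^2/2\ge G_0^2/4+\kappa\|z-x\|^2/m$.

In each later block, apply Lemma A.3 from the current $z$ with $\theta=(1-\kappa)\|\nabla s(y)\|$. Outcome (a) replaces $y$, and outcome (b) replaces $z$. If $\nabla s(y)=0$, remain idle.

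Let $G_*$ be the final value of $\|\nabla s(y)\|$. Let $J_b$ count outcomes (b), and let $\Pi$ be the total length of all moves of $z$, starting from $x$. Summing the decreases and applying Cauchy–Schwarz to the moves gives

$$s(x)-s(z)\ge\frac{G_0^2}4+\frac{1-C\kappa}a\,J_bm\,G_*^2+\frac\kappa\ell\,\Pi^2. \tag{5}$$

Since $\|z-x\|\le\Pi$, the first claim is immediate if $G_*=0$. Otherwise there are two cases.

- If $J_b\ge(1-\kappa)J$, then $J_bm\ge(1-2\kappa)\ell$. The middle term of (5) is at least $\lambda\ell G_*^2$ for large $C_2$.
- If $J_b<(1-\kappa)J$, then $G_*\le(1-\kappa)^{\kappa J}G_0$. Choose $J$ so large that $\lambda(J+1)m(1-\kappa)^{2\kappa J}\le1/4$. The first term of (5) is then at least $\lambda\ell G_*^2$.

Finally, $\|y-x\|\le\Pi+mG_0/\sqrt\kappa$, so (5) also gives the second claim. ∎

Iterating this solver gives $N_k(Z)\le Z/\lambda+\ell$. Since $\kappa$ can be arbitrarily small, $N_k(Z)/Z\to a$.

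### A.3 Convergence analysis

All sums below run over $0\le t<RM$. We define $b_{RM}$ and $e_{RM}$ by the same formulas as for earlier indices, and write $U=\sum\|u_t\|^2$.

**Lemma A.5 (staleness error).** *For any local solver,*

$$\sum\|e_t\|^2\le4\delta^2\tau^2U,\qquad \sum\|e_{t+1}-e_t\|^2\le\frac{4\delta^2\tau^2}M\,U.$$

*Proof.* Since $t-t'\le2M$ and $\varphi$ is $\delta$-smooth,

$$\|e_t\|^2\le2M\delta^2\ell^2\sum_{j=t'}^{t-1}\|u_j\|^2.$$

Each $j$ occurs for at most $2M$ values of $t$. This gives the first bound.

The correction $b_t$ changes at most once per round, by a difference of $\nabla\varphi$ across one round. Hence $\sum\|b_{t+1}-b_t\|^2\le M\delta^2\ell^2U$. Also $\sum\|\nabla\varphi(x_{t+1})-\nabla\varphi(x_t)\|^2\le\delta^2\ell^2U$. These two estimates give the second bound. ∎

**Proof of Theorem 3.5.** Put $\hat g_t=\nabla f(x_t)+e_t$, so that $u_t=-\alpha\hat g_t$. Smoothness gives

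$$f(x_{t+1})\le f(x_t)-\frac\alpha2\Big(\|\nabla f(x_t)\|^2+(1-L\alpha)\|\hat g_t\|^2-\|e_t\|^2\Big).$$

By Lemma A.5, $\sum\|e_t\|^2\le(2\delta\tau\alpha)^2\sum\|\hat g_t\|^2$. Moreover $(2\delta\tau\alpha)^2\le2\delta\tau\alpha=1-L\alpha$. Summing yields $\sum\|\nabla f(x_t)\|^2\le2\Delta/\alpha$. ∎

**Proof of Theorem 3.6.** Let $\rho_0\le1$ be a small universal constant.

If $\rho>\rho_0$, apply Theorem 3.5 with $\tau=2cD+1$. For $\Gamma\ge1$, the time is at most

$$\frac{2(L+6cD\delta)\Delta}{\varepsilon^2}+6cD\le CB.$$

Now let $\rho\le\rho_0$. Divide the objectives and $\varepsilon$ by $L$, so that $L=1$. Use Lemma A.4 with $\kappa=72\rho^2/a\le\kappa_0$. This fixes $\ell$, $\Lambda$ and $\lambda$ before $\Gamma$ is chosen. Set

$$M=\lceil(2cD+1)/\ell\rceil,\qquad \gamma=M^{-1/4}.$$

For $\Gamma\ge\ell$ we have $\tau\le3cD$, and hence $\delta\tau\le3\rho$. The resulting algorithm is linear-span. It has width $k$ because the other agents query only points already queried by agent 1.

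*Step 1: one call.* Let $S_t=(s_t(x_t)-s_t(x_{t+1}))/\ell$. Smoothness of $\varphi$ gives

$$S_t\le\frac{f(x_t)-f(x_{t+1})}\ell-\langle v_t,u_t\rangle+\frac{\delta\ell}2\|u_t\|^2. \tag{6}$$

Lemma A.4 gives $S_t\ge\lambda\|\nabla s_t(y_t)\|^2+\kappa\|u_t\|^2$. Combining these with (2),

$$\lambda\big(\|g_t\|^2+\|p_t\|^2-\|e_t\|^2\big)+\langle v_t,\omega_t\rangle+\Big(\kappa-\frac{\delta\ell}2\Big)\|u_t\|^2\le\frac{f(x_t)-f(x_{t+1})}\ell. \tag{7}$$

*Step 2: the feedback.* Put $\eta_t=e_{t+1}-e_t$. Then $v_0=0$ and $v_{t+1}=v_t+\gamma\omega_t+\eta_t$. Expanding $\|v_{t+1}\|^2$ and telescoping gives

$$\begin{aligned}
\sum\langle v_t,\omega_t\rangle
&\ge-\sum\Big(\frac{\|v_t\|\|\eta_t\|}\gamma+\gamma\|\omega_t\|^2+\frac{\|\eta_t\|^2}\gamma\Big)\\
&\ge-\gamma\sum\big(\|v_t\|^2+\|\omega_t\|^2\big)-\frac2{\gamma^3}\sum\|\eta_t\|^2.
\end{aligned}$$

Write $G=\sum\|g_t\|^2$ and $P=\sum\|p_t\|^2$. By Lemma A.5, $\sum\|e_t\|^2\le CU$ and $\sum\|\eta_t\|^2\le C\gamma^4U$. Since $\lambda\le1/a\le C$, it follows that

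$$\sum\langle v_t,\omega_t\rangle\ge-C\gamma(G+P+U). \tag{8}$$

*Step 3: summation.* Lemma A.5 also gives $\lambda\sum\|e_t\|^2\le36\rho^2U/a=\kappa U/2$. In addition, $\delta\ell=\delta\tau/M\le3\gamma$. Summing (7) and using (8),

$$(\lambda-C\gamma)(G+P)+\Big(\frac\kappa2-C\gamma\Big)U\le\frac\Delta\ell.$$

Choose $\Gamma$ so large that $C\gamma\le\kappa/4$. Then

$$G+P\le(1+C\kappa)\frac{a\Delta}\ell,\qquad U\le\frac{4\Delta}{\kappa\ell}. \tag{9}$$

*Step 4: the true gradients.* By (6), (9) and Lemma A.5,

$$\sum S_t\le\frac\Delta\ell+C(P+U)\le\frac{C\Delta}{\kappa\ell}.$$

The second bound of Lemma A.4 now gives

$$\sum\|\nabla f(y_t)-g_t\|^2\le\delta^2\sum\|y_t-x_t\|^2\le\frac{C\delta^2\Lambda\Delta}\kappa\le\frac{\kappa^2\Delta}\ell.$$

The last inequality holds for large $\Gamma$, because $\delta=\rho/(cD)$. By (9) and Minkowski's inequality,

$$\frac1{RM}\sum\|\nabla f(y_t)\|^2\le(1+C\rho^2)\frac{a\Delta}{R\tau}.$$

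So some $y_t$ has $\|\nabla f(y_t)\|\le\varepsilon$ within time $(1+C\rho^2)A+2\tau$. If $\delta\Delta/\varepsilon^2\ge6/(a\rho)$, then $2\tau\le6cD\le\rho^2A$. Since $\rho\le1$ and $\rho A\le2B$, the total time is at most $\sqrt{A^2+CB^2}$. ∎

## Appendix B: Lower Bound for Blocking Methods

We turn a blocking algorithm into a single-machine algorithm that reaches a strictly better accuracy in nearly the same time. A simulated chain across the network supplies part of the gradient norm. Whatever descent the algorithm gains on that chain, the single machine replaces by gradient descent, paid for by the time the network spent waiting.

**Proof of Theorem 3.7.** Suppose that a blocking algorithm of width $k$ always succeeds within time $T$. Take $\Gamma$ large enough that $\delta/L=\rho/(cD)\le1/2$, and put $L'=L-\delta\ge\delta$. Let $\mu\in(0,1)$ be chosen below.

*Step 1: the simulated chain.* Let $V_1,V_2$ be sets of at least $n/4$ agents at distance $r$. Take a chain of length $m>T+1$. Give every agent the quadratic term of $h$. Give each agent in $V_1$ the odd terms $\chi_j$ with weight $n/|V_1|$, and each agent in $V_2$ the even terms with weight $n/|V_2|$. The resulting functions $h_i$ average to $h$. Rescale them as

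$$\tilde h_i(w)=\frac{\mu\varepsilon^2}\delta\,h_i\Big(\frac{\delta w}{\sqrt\mu\,\varepsilon}\Big),\qquad \tilde h=\frac1n\sum_i\tilde h_i.$$

By the choice of $C_0$, the functions $\tilde h$, $\tilde h_i$ and $\tilde h_i-\tilde h$ are all $\delta$-smooth.

By Lemma A.1(b), coordinate $j\ge2$ can be created only by a holder of $\chi_j$ that already has coordinate $j-1$. Consecutive holders are at distance at least $r$. After $K$ communication steps, all queries are therefore supported on the first $1+\lfloor K/r\rfloor$ coordinates.

Consequently, every such query within time $T$ satisfies

$$\|\nabla\tilde h(w)\|^2\ge\mu\varepsilon^2,\qquad \tilde h(w)-\frac{\|\nabla\tilde h(w)\|^2}{2L'}\ge\tilde h(0)-E_K, \tag{10}$$

where, for a universal $C_3$,

$$E_K=\frac{C_3\mu\varepsilon^2}\delta\Big(\frac Kr+3\Big).$$

The first inequality is Lemma A.1(c). In the second, the left side is at least $\tilde h(w-\nabla\tilde h(w)/L')$. This point is supported on the first $2+\lfloor K/r\rfloor$ coordinates, so Lemma A.1(a) applies.

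*Step 2: the simulation.* Let $s$ be any $L'$-smooth function with $s(0)-\inf s\le\Delta$. A single machine simulates the blocking algorithm on the functions $s(x)+\tilde h_i(w)$. Their average $F=s+\tilde h$ is $L'$-smooth. By the definition of width, a computation step costs at most one step of width $k$ on $s$. A communication step costs no queries.

Within simulated time $T$, some query $X=(x,w)$ satisfies

$$\|\nabla F(X)\|\le\varepsilon\qquad\text{or}\qquad F(X)-\frac{\|\nabla F(X)\|^2}{2L'}\le F(0)-\Delta. \tag{11}$$

Suppose not. Apply Lemma A.2 to all the queries, obtaining $W$, and set $f_i=W+\tilde h_i-\tilde h$. These functions average to $W$ and satisfy Assumptions 3.2–3.4. They return exactly the simulated answers, so the blocking algorithm would fail on them. This is a contradiction.

*Step 3: finishing on one machine.* Stop at the first query satisfying (11), after $Q$ computation steps and $K$ communication steps. Because the algorithm is blocking,

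$$Q+cK\le T.$$

In the first case of (11), inequality (10) gives $\|\nabla s(x)\|^2\le(1-\mu)\varepsilon^2$.

In the second case, put $z=x-\nabla s(x)/L'$. Then (10) and (11) give

$$s(z)\le s(0)-\Delta+E_K\le\inf s+E_K.$$

Gradient descent from $z$ finds a point with $\|\nabla s\|^2\le(1-\mu)\varepsilon^2$ within $1+2LE_K/((1-\mu)\varepsilon^2)$ further steps. Choose $\mu$ by

$$\frac\mu{1-\mu}=\frac{cr\delta}{2C_3L}=\frac{\nu\rho}{2C_3}.$$

The number of further steps is then at most $1+cK+3cr$.

In both cases, a linear-span algorithm of width $k$ reaches accuracy $\sqrt{1-\mu}\,\varepsilon$ on $s$ within $T+4cr$ steps. Since $s$ was arbitrary,

$$T+4cr\ \ge\ N_k\!\left(\Big(1-\frac\delta L\Big)\Big(1+\frac{\nu\rho}{2C_3}\Big)\frac{L\Delta}{\varepsilon^2}\right).$$

Let $\Gamma\to\infty$ with $\rho$, $\nu$ and $k$ fixed. Then $\delta/L\to0$, $L\Delta/\varepsilon^2\to\infty$, and $cr/A\le\rho/(a\Gamma)\to0$. By the definition of $a$, all sufficiently large $\Gamma$ give

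$$T\ge A\Big(1+\frac{\nu\rho}{4C_3}\Big)=A+\frac{a\nu B}{4C_3}.$$

Since $a\ge1/C$, the theorem follows. ∎
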